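# BootVI: Bootstrapping Explores Efficiently in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that value iteration explores efficiently when it is fit to a random subsample of its past transitions and regularized toward a random prior. This mechanism underlies bootstrapped Q-networks and, to our knowledge, had no regret guarantee in reinforcement learning with function approximation. We call the version that we analyze **Boot**strapped **V**alue **I**teration (BootVI). It uses no bonus, adds no noise to its targets, and acts greedily on one fitted value function per episode. In a linear MDP with dimension $d$ and horizon $H$, its $K$-episode regret is $\tilde O(d^{5/2}H^{7/2}\sqrt K)$. A $\sqrt K$ bound also holds when the subsamples come from a fixed ensemble of $\tilde O(dH)$ members per step. When the features take finitely many values, the leading term scales with the unknown noise level.

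## 1 Introduction

*Episodic reinforcement learning* is a sequential decision problem where an agent acts in an unknown Markov decision process (MDP) for $K$ episodes of $H$ steps. An informative state may be many steps away, so the agent has to plan its exploration. This is known as *deep exploration*. A *linear MDP* (Jin et al., 2020) is the basic model of this problem with function approximation. Its Bellman backups are linear in $d$ known features.

Two exploration strategies are well understood in linear MDPs. *Optimistic* algorithms add a confidence bonus to the estimated values (Jin et al., 2020; He et al., 2023). *Randomized least-squares value iteration* (RLSVI) adds Gaussian noise of a prescribed variance to the regression (Zanette et al., 2020; Ishfaq et al., 2021).

A third strategy is common in practice. The agent resamples its past transitions, fits a value function that is regularized toward a random prior, and acts greedily (Osband and Van Roy, 2015; Osband et al., 2016, 2018, 2019). The size of the perturbation is then set by the data, and it differs from state to state. The guarantees that we know for resampling in MDPs are tabular, and they take a quantile or a maximum over many fits (Tiapkin et al., 2022; Cassel and Rosenberg, 2026). Whether bootstrapped value functions provably explore under function approximation has remained open.

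We answer this question positively for linear MDPs, with three results. First, one fresh subsample per step gives regret $\mathrm{poly}(d,H)\sqrt K$, up to logarithms. Second, the same holds for a small ensemble whose data masks and priors are never redrawn. Finally, for finite feature sets, the $\sqrt K$ term is proportional to the noise level of the problem, which the algorithm does not know. We assume that rewards are bounded, but not that the noise is symmetric or has the same variance everywhere.

## 2 Setting

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A=\sqrt{x^\top Ax}$, and $x_+=\max\{x,0\}$. The mean absolute deviation of a random variable is $\operatorname{dev}(X)=\mathbb E|X-\mathbb EX|$. The notation $\tilde O$ hides polylogarithmic factors in $d$, $H$, $K$, and the constant $W$ below.

The MDP has a measurable state space and a finite action set. Episode $k$ starts in a state $s_{k,1}$ that may depend on all earlier episodes. In step $h$, the agent takes action $a_{k,h}$. The reward $r_{k,h}\in[0,1]$ and next state $s_{k,h+1}$ are drawn from an unknown distribution that depends only on $(h,s_{k,h},a_{k,h})$. The state after step $H$ is terminal, and all value functions vanish there. The Bellman backup is $(\mathcal T_hV)(s,a)=\mathbb E[r+V(s')\mid h,s,a]$.

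The agent knows a feature map $\phi$ with $\|\phi(s,a)\|\le1$ and a constant $W\ge1$. For every $h$ and bounded measurable $V$, there is a vector $w_h^V\in\mathbb R^d$, taken to be of least norm, such that
$$
(\mathcal T_hV)(s,a)=\phi(s,a)^\top w_h^V,\qquad \|w_h^V\|\le W(1+\|V\|_\infty).
$$
The linear MDPs of Jin et al. (2020) satisfy this with $W=\sqrt d$. The case $H=1$ is a linear contextual bandit with adaptively chosen contexts. We abbreviate $\phi_{k,h}=\phi(s_{k,h},a_{k,h})$.

Let $V_h^\pi$ be the value of policy $\pi$, $V_h^*$ the optimal value, and $\pi_k$ the policy in episode $k$. The *expected regret* is
$$
\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).
$$

## 3 Bootstrapped Value Iteration

Section 3.1 explains why resampling explores, and Section 3.2 states the algorithm.

### 3.1 Key Ideas and Informal Justification of BootVI

Consider one ridge regression with features $\phi_n$, noise $\eta_n$, and regularized Gram matrix $\Lambda$. Its statistical error at a point $x$ is $\sum_n z_n$, where $z_n=(x^\top\Lambda^{-1}\phi_n)\eta_n$. Even for adaptively collected data, this error is at most about $\sqrt d\,(\sum_nz_n^2)^{1/2}$, plus a term proportional to $\|\Lambda^{-1}x\|$.

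Now keep each observation with probability $p$. To first order, the prediction fluctuates by $p^{-1/2}(\sum_nz_n^2)^{1/2}$. For $p\ll1/d$, this exceeds the main part of the error, whatever the noise distribution. A random prior moves the prediction in proportion to $\|\Lambda^{-1}x\|$, and so covers the rest.

In an MDP, the targets in step $h$ depend on the fits in later steps. So does the size of the fluctuation, and the usual proof that the agent is optimistic with constant probability does not apply. We instead bound the *expected positive part* of the overestimate. This only requires that the bias in each step is small relative to its mean absolute deviation.

Values must also be truncated, and truncation can destroy optimism. We treat two kinds of states separately. In poorly explored states, the prior alone is optimistic on average. In the others, the perturbations rarely reach the truncation level.

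### 3.2 Bootstrapped Value Iteration in a Linear MDP

A *replicate* consists of a vector $g\sim\mathcal N(0,I_d)$ and independent weights $\omega_1,\omega_2,\dots$. Each weight is $1/p$ with probability $p$, and $0$ otherwise.

> **Algorithm 1: BootVI**
>
> **Input:** rate $p$, regularizer $\lambda$, prior scale $\tau$, truncation level $R$
>
> For $k=1,\dots,K$:
> 1. Set $V_{H+1}=0$.
> 2. For $h=H,\dots,1$, draw a replicate $(g,\omega)$ and set
> $$\theta_h=\arg\min_\theta\ \sum_{n<k}\omega_n\big(r_{n,h}+V_{h+1}(s_{n,h+1})-\phi_{n,h}^\top\theta\big)^2+\lambda\|\theta-\tau g\|^2,$$
> $$V_h(s)=\min\big\{R,\ \big(\max\nolimits_a\phi(s,a)^\top\theta_h\big)_+\big\}.$$
> 3. In each step $h$, take an action that maximizes $\phi(s_{k,h},a)^\top\theta_h$.

In the *fresh mode*, every draw generates a new replicate. This is the bootstrapped RLSVI of Osband et al. (2019), with Bernoulli subsampling and truncated values.

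In the *ensemble mode*, each step $h$ owns $m$ independent replicates. Their priors are generated at the start, and their weights $\omega_n$ are generated after episode $n$. Neither is ever changed. A draw picks one of the $m$ members uniformly, independently across steps and episodes. For $H=1$, this is the online bootstrap (Eckles and Kaptein, 2014) with random priors.

## 4 Regret Analysis

Let $c$ be a sufficiently large absolute constant, and set
$$
\ell=c\log(2dHKW),\qquad \varepsilon=\frac1{\sqrt H\,\ell^2},\qquad p=\frac{\varepsilon^2}{d\ell},\qquad \tau=\frac{WR}{\varepsilon}.
$$
The other parameters depend on the mode.

| Mode | $R$ | $\lambda$ | $m$ |
|---|---|---|---|
| Fresh | $H^{3/2}\ell^3$ | $d\ell^2/p$ | not used |
| Ensemble | $\sqrt d\,H^{3/2}\ell^3$ | $d^2\ell^2/(p\varepsilon^2)$ | $\lceil1/p\rceil$ |

**Theorem 1.** *The regret of BootVI is $\tilde O(Wd^2H^{7/2}\sqrt K)$ in the fresh mode and $\tilde O(Wd^3H^4\sqrt K)$ in the ensemble mode.*

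Let $\sigma^2\le R^2$ be the supremum of $\operatorname{var}[r+V(s')\mid h,s,a]$ over all $h$, $s$, $a$, and all $V$ with values in $[0,R]$. In bandits, and in MDPs with deterministic transitions, it is the largest reward variance.

**Theorem 2.** *Suppose that the features take values in a finite set $\Phi$. Let $\chi$ be the maximum of $\|A^{-1}\|$ over invertible $d\times d$ matrices $A$ whose rows are elements of $\Phi$ or standard basis vectors. Then in both modes, with the same parameters,*
$$
\mathrm{Reg}(K)=\tilde O\big(\sigma d^{3/2}H^{3/2}\sqrt K+\chi|\Phi|Wd^4H^5\big).
$$

Both theorems are proved in Appendix A.2.

### 4.1 Discussion

Theorem 1 has the optimal dependence on $K$, up to logarithms, and does not depend on the numbers of states and actions. In the ensemble mode $mp\approx1$, so a transition is stored by about one member on average.

Theorem 2 shows that the bootstrap adapts to the noise. In a finite deterministic problem, the regret is polylogarithmic in $K$. In a bandit with finitely many arms, the leading term is $\tilde O(\sigma d^{3/2}\sqrt K)$. This is the standard bound for linear Thompson sampling tuned to Gaussian noise of known variance $\sigma^2$ (Abeille and Lazaric, 2017).

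The polynomial factors are not optimal. Gaussian RLSVI with optimistic default values has regret $\tilde O(d^2H^{5/2}\sqrt K)$ (Zanette et al., 2020), and the minimax rate is $dH^{3/2}\sqrt K$ up to logarithms (He et al., 2023). Our rate $p$ is also smaller than the constant rates used in practice. It plays the role of variance inflation, which linear Thompson sampling needs in the worst case (Hamidi and Bayati, 2020).

### 4.2 Bootstrap Error

Let $\mathcal V$ be the class of functions $s\mapsto\min\{R,(\max_a\phi(s,a)^\top\theta)_+\}$ with $\|\theta\|\le e^\ell$. Fix an episode $k$, a step $h$, and $V\in\mathcal V$. Write $\phi_n=\phi_{n,h}$ and define
$$
\eta_n=r_{n,h}+V(s_{n,h+1})-\phi_n^\top w_h^V,\qquad \Lambda=\Lambda_{k,h}=\lambda I_d+\sum_{n<k}\phi_n\phi_n^\top,
$$
$$
S=\sum_{n<k}\phi_n\eta_n,\qquad q(u)^2=\sum_{n<k}(u^\top\phi_n)^2\eta_n^2 .
$$
Note that $|\eta_n|\le2R$. The first lemma says that the realized noise bounds its own sum in every direction.

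**Lemma 3.** *There is an absolute constant $C$ such that, with probability at least $1-Ce^{-\ell}$, for all $k$, $h$, $V\in\mathcal V$, and $u\in\mathbb R^d$,*
$$
|u^\top S|\le C\sqrt{d\ell}\,q(u)+Cd\ell R\|u\|,\qquad q(u)\le\sigma\|u\|_\Lambda+CR\sqrt{d\ell}\,\|u\|.
$$

Let $\theta(V)$ be the fit in step $h$ when $V$ is used in place of $V_{h+1}$. Let $\mathbb P_*$ and $\mathbb E_*$ refer only to the draw in that step. In the ensemble mode, they average over the $m$ members. Define
$$
\operatorname{err}(x)=x^\top(\theta(V)-w_h^V),\qquad \kappa_h(x)=\lambda\tau\|\Lambda^{-1}x\|,\qquad L=\frac{R}{\sqrt H\,\ell},
$$
$$
\beta_h(x)=C\sigma\sqrt{d\ell/p}\,\|x\|_{\Lambda^{-1}}+C\sqrt{d\ell}\,\kappa_h(x),\qquad N=dHKW\ell .
$$
We call episode $k$ *regular* if the following hold for all $h$, $V\in\mathcal V$, and $\|x\|\le1$.

- **(P1)** $\mathbb P_*\big(|\operatorname{err}(y)|\le\beta_h(y)\text{ for all }y\big)\ge1-4e^{-\ell}$, and $\mathbb E_*\operatorname{err}(x)^2\le N^C$.
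- **(P2)** $|\mathbb E_*\operatorname{err}(x)|\le C\varepsilon\operatorname{dev}_*(\operatorname{err}(x))$.
- **(P3)** If $\kappa_h(x)\le H\ell$, then $\mathbb P_*(|\operatorname{err}(x)|>L)\le4e^{-\ell}$.
- **(P4)** If $\kappa_h(x)>H\ell$, then $\mathbb P_*(\operatorname{err}(x)\ge16H)\ge1/8$.

**Lemma 4.** *For a suitable absolute constant $C$, in either mode, all episodes are regular with probability at least $1-Ce^{-\ell}$.*

Property (P2) drives exploration, (P1) bounds its cost, and (P3) and (P4) handle truncation. Both lemmas are proved in Appendix A.4.

## 5 Related Work

Osband et al. (2019) and Russo (2019) analyzed Gaussian RLSVI in tabular MDPs. In linear MDPs, Zanette et al. (2020) replace the fitted value by an optimistic default wherever the confidence width is large, and Ishfaq et al. (2021) take a maximum over many Gaussian perturbations. BootVI does neither. Our comparison with a pessimistic value in Lemma 5 follows Abeille and Lazaric (2017) and Zanette et al. (2020). The covering of value functions follows Jin et al. (2020).

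The closest results without bonuses or added noise are tabular. Tiapkin et al. (2022) use a quantile of a Bayesian bootstrap with optimistic pseudo-transitions. Cassel et al. (2025) use disjoint batches in multi-armed bandits. Cassel and Rosenberg (2026) extend this to tabular MDPs with optimal variance-dependent regret, which is sharper than ours in that setting.

In bandits, the plain bootstrap can have linear regret. Kveton et al. (2019) and Wan et al. (2023) repair it by attaching pseudo-rewards to every observation. Wang et al. (2021) perturb a linear bandit with rescaled past rewards, and lower-bound the variance of this perturbation when the noise is Gaussian with one common variance. Lemma 3 serves the same purpose for arbitrary bounded noise. Wu et al. (2022) study a residual bootstrap in linear bandits.

Fixed ensembles in linear bandits have been analyzed with noise added to the rewards (Janz et al., 2024, 2026; Hwang and Oh, 2026). We take from Janz et al. the idea of controlling the ensemble in all directions at once. Our perturbations are not Gaussian and depend on the data, and we control them through characteristic functions.

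## 6 Conclusions

Subsampling with a random prior is enough for deep exploration in linear MDPs, with fresh subsamples or with a small fixed ensemble. Two questions remain. One is the best dependence on $d$ and $H$. The other concerns bootstrapped Q-networks, which use the same member in all steps of an episode. Our ensemble proof needs an independent member in each step, and covers their choice only when $H=1$.

## A Proofs

Appendix A.1 collects conventions and standard inequalities. Appendix A.2 derives the theorems from a bound on the regret of one episode, which is proved in Appendix A.3. Appendix A.4 proves Lemmas 3 and 4.

### A.1 Background

**Constants.** The letter $C$ denotes absolute constants that may change between lines and do not depend on $c$. We have $\ell\ge c\log2$ and $\log N\le\ell/c+\log\ell$. So we can fix $c$ large enough that $C/\sqrt\ell$ is as small as needed and $N^C\le e^{\ell/10}$, for each of the finitely many constants $C$ below. We often use
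$$
\lambda\ge d\ell/p,\qquad \sqrt{pd\ell}=\varepsilon,\qquad \|w_h^V\|\le2WR\quad(V\in\mathcal V).
$$

**Freedman's inequality.** Let $z_1,\dots,z_T$ be martingale differences with $|z_n|\le a$. Let $\bar q_k^2$ be the sum of their first $k$ conditional variances. Apply the inequality of Freedman (1975) at the variance levels $a^2,2a^2,\dots,Ta^2$. For $t\ge1$, with probability at least $1-2Te^{-t}$,
$$
\Big|\sum_{n\le k}z_n\Big|\le C\big(\bar q_k\sqrt t+at\big)\quad\text{for all }k\le T.\tag{1}
$$

**Net argument.** We apply (1) with $T\le N^C$ and $t=4d\ell$. The martingales are indexed by two vectors in the unit ball, or by one such vector and the parameter $\theta$ of some $V\in\mathcal V$. A net of mesh $N^{-C}$ for these indices has at most $e^{2d\ell}$ points. Hence, with probability at least $1-e^{-\ell}$, the bound holds at all net points, for all steps and members.

The map $\theta\mapsto V$ is $1$-Lipschitz in the supremum norm, and every quantity that we extend from the net is $N^C$-Lipschitz in the indices. For a fine enough mesh, moving to the nearest net point changes it by at most $0.01$, which our bounds absorb.

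**Burkholder's inequality** (1973, Theorem 3.1). If $M=\sum_h\delta_h$ is a finite sum of martingale differences and $Q=(\sum_h\delta_h^2)^{1/2}$, then
$$
t\,\mathbb P(Q>t)\le3\,\mathbb E|M|\quad\text{for all }t>0.\tag{2}
$$

**Elliptical potential** (Abbasi-Yadkori et al., 2011, Lemma 11). Since $\lambda\ge1$, we have $\sum_k\|\phi_{k,h}\|^2_{\Lambda_{k,h}^{-1}}\le2d\log(1+K)$. By the Cauchy–Schwarz inequality,
$$
\sum_{k,h}\|\phi_{k,h}\|_{\Lambda_{k,h}^{-1}}\le H\sqrt{2dK\ell}.\tag{3}
$$

### A.2 Regret Bound

By Lemma 5 below, the expected regret of a regular episode is at most five times the expectation of $\sum_h\beta_h(\phi_{k,h})$, plus $N^Ce^{-\ell/2}$. By Lemma 4, irregular episodes contribute at most $CKHe^{-\ell}$ in total. We sum over the episodes and use (3) to get
$$
\mathrm{Reg}(K)\le C\sigma d\ell H\sqrt{K/p}+C\sqrt{d\ell}\,\lambda\tau\,\mathbb E\Gamma+1,\qquad \Gamma=\sum_{k,h}\|\Lambda_{k,h}^{-1}\phi_{k,h}\|.\tag{4}
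$$
The first term is $\tilde O(\sigma d^{3/2}H^{3/2}\sqrt K)$. Up to powers of $\ell$, the pair $(\lambda,\tau)$ is $(d^2H,\,WH^2)$ in the fresh mode and $(d^3H^2,\,W\sqrt dH^2)$ in the ensemble mode.

*Proof of Theorem 1.* Since $\|\Lambda^{-1}x\|\le\|x\|_{\Lambda^{-1}}/\sqrt\lambda$, inequality (3) gives $\Gamma\le H\sqrt{2dK\ell/\lambda}$. The second term of (4) is therefore $\tilde O(dH\tau\sqrt{\lambda K})$, which is the claimed bound in each mode. The first term is no larger, because $\sigma\le R$. ∎

*Proof of Theorem 2.* Suppose that $x\in\Phi$ has occurred $k_x\ge1$ times in step $h$. Then $k_x\Lambda^{-1}x$ solves a weighted least-squares problem. Its rows are the observed elements of $\Phi$, weighted by their counts, and the standard basis vectors, weighted by $\lambda$. The response is $1$ on the feature row $x$ and $0$ on all other rows.

A weighted least-squares solution is a convex combination of the solutions of the invertible $d\times d$ subsystems (Ben-Tal and Teboulle, 1990). Hence $\|\Lambda^{-1}x\|\le\chi/k_x$. If $k_x=0$, then $\|\Lambda^{-1}x\|\le1\le\chi$. So $\Gamma\le H\chi|\Phi|(2+\log K)$, and the claim follows from (4). ∎

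### A.3 Regret Lemmas

In this section we fix an episode $k$. We condition on its initial state and on everything before it, including the stored replicates. For a policy $\pi$, let
$$
B(\pi)=\mathbb E^\pi\sum_h\beta_h(\phi(s_h,a_h)),
$$
where $\mathbb E^\pi$ averages over a trajectory of $\pi$ from $s_1=s_{k,1}$.

**Lemma 5.** *In a regular episode, $\mathbb E\big[V_1^*(s_1)-V_1^{\pi_k}(s_1)\big]\le5\,\mathbb EB(\pi_k)+N^Ce^{-\ell/2}$.*

The next lemma replaces optimism with constant probability. We write $\mathbb E_h$ for the expectation given the draws in steps $h+1,\dots,H$.

**Lemma 6.** *Let $X_h$ be a function of the draws in steps $h,\dots,H$, with $\sum_h\mathbb EX_h^2\le e^{2\ell}$. Suppose that for all $h$,*
$$
\mathbb E_hX_h\ge-\gamma\,\mathbb E_h|X_h-\mathbb E_hX_h|,\qquad \gamma=\frac1{48\ell\sqrt H}.
$$
*Then $\mathbb E\big(\Delta+\sum_hX_h\big)_+\ge\Delta/2-e^{-\ell}$ for every constant $\Delta\ge0$.*

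*Proof.* The variables $\delta_h=X_h-\mathbb E_hX_h$ are martingale differences in the order $h=H,\dots,1$. Let $M$ and $Q$ be as in (2), and let $J=\gamma\sum_h\mathbb E_h|\delta_h|$. Then $\sum_hX_h\ge M-J$.

We integrate the tail of $Q$, using (2) on $[e^{-\ell},e^{3\ell}]$ and $\mathbb EQ^2\le e^{2\ell}$ beyond it. This gives $\mathbb EQ\le12\ell\,\mathbb E|M|+2e^{-\ell}$. Since $\sum_h|\delta_h|\le\sqrt HQ$,
$$
\mathbb EJ\le\tfrac14\mathbb E|M|+e^{-\ell}.
$$
Because $\mathbb EM=0$, the quantity $\mathbb E(\Delta+M-J)_+$ is at least $\Delta-\mathbb EJ$. It is also at least $\mathbb EM_+-\mathbb EJ=\frac12\mathbb E|M|-\mathbb EJ$. The average of these two bounds is at least $\Delta/2-e^{-\ell}$. ∎

*Proof of Lemma 5.* Let $V'_{h+1}=V_{h+1}$ if $h<H$ and $\|\theta_{h+1}\|\le e^\ell$, and let $V'_{h+1}=0$ otherwise. Let $\operatorname{err}_h$ be the error of the fit that uses the draw of step $h$ and the target $V'_{h+1}$. The draws are independent and $V'_{h+1}\in\mathcal V$. So (P1)–(P4) hold for $\operatorname{err}_h$ under $\mathbb E_h$.

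Let $\mathcal C$ be the event that $|\operatorname{err}_h(y)|\le\beta_h(y)$ for all $h$ and $y$. Its complement has probability at most $4He^{-\ell}$. On $\mathcal C$, backward induction gives $\|\theta_h\|\le N^C\le e^\ell$. So $V'_{h+1}=V_{h+1}$ and
$$
\phi(s,a)^\top\theta_h=(\mathcal T_hV_{h+1})(s,a)+\operatorname{err}_h(\phi(s,a)).\tag{5}
$$

*Step 1: a pessimistic value.* On $\mathcal C$, backward induction on (5) gives
$$
V_1(s_1)\ge V_1^\pi(s_1)-B(\pi)\ \text{ for all }\pi,\qquad V_1(s_1)\le V_1^{\pi_k}(s_1)+B(\pi_k).
$$
Truncation preserves the first induction because $V_h^\pi\le H\le R$. It preserves the second because the upper bound is nonnegative.

Let $\underline V=\sup_\pi\big(V_1^\pi(s_1)-B(\pi)\big)$ and $\Delta=V_1^*(s_1)-\underline V$. Neither depends on the current draws, and $0\le\Delta\le N^C$. On $\mathcal C$,
$$
0\le V_1(s_1)-\underline V\le2B(\pi_k),\qquad V_1^*(s_1)-V_1^{\pi_k}(s_1)\le\Delta+B(\pi_k).\tag{6}
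$$
It remains to bound $\Delta$.

*Step 2: errors along the optimal policy.* Let $\pi^*$ be a deterministic optimal policy and $P_h$ its transition operator. Let $\mathbb E^{\pi^*}$ average over its trajectories with the draws held fixed. Define
$$
U_h=\{s:\kappa_h(\phi(s,\pi_h^*(s)))>H\ell\}.
$$
These sets do not depend on the current draws. Along a trajectory started in step $h$, write $x_j=\phi(s_j,\pi_j^*(s_j))$. Let $\rho$ be the first step $j\ge h$ with $s_j\in U_j$, or $H+1$ if there is none. Define
$$
y_j=16H\,\mathbf 1\{\operatorname{err}_j(x_j)\ge16H\}-H,
$$
$$
A_h(s)=\mathbb E^{\pi^*}\Big[\sum_{j=h}^{\rho-1}\operatorname{err}_j(x_j)+\mathbf 1\{\rho\le H\}\,y_\rho\ \Big|\ s_h=s\Big],
$$
$$
O_h(s)=\mathbb E^{\pi^*}\Big[\sum_{j=h}^H\big(A_j(s_j)-R+H\big)_+\ \Big|\ s_h=s\Big].
$$
We claim that on $\mathcal C$,
$$
V_h-V_h^*\ge A_h-O_h.\tag{7}
$$
Both sides vanish at $h=H+1$. If $s\in U_h$, then (5) and $\mathcal T_hV_{h+1}\ge0$ give $V_h(s)\ge y_h+H$. So (7) follows from $V_h^*\le H$. If $s\notin U_h$, then (5) and the induction hypothesis give, at state $s$,
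$$
V_h\ge\min\{R,\ V_h^*+A_h-P_hO_{h+1}\}\ge V_h^*+A_h-(A_h-R+H)_+-P_hO_{h+1},
$$
which is (7).

*Step 3: the truncation loss is negligible.* Fix a trajectory. For $j<\rho$, properties (P1) and (P3) give
$$
\mathbb E_j\big[|\operatorname{err}_j(x_j)|\,\mathbf 1\{|\operatorname{err}_j(x_j)|>L\}\big]\le1.
$$
By (P2), the variable $\operatorname{err}_j(x_j)\mathbf 1\{|\operatorname{err}_j(x_j)|\le L\}$ then has conditional mean at most $C\varepsilon(L+1)+1\le L/\sqrt H$. We apply the Azuma–Hoeffding inequality to these variables, in decreasing order of $j$, and use (P3). With probability at least $1-5He^{-\ell}$,
$$
\sum_{j=h}^{\rho-1}\operatorname{err}_j(x_j)\le L\sqrt H+L\sqrt{2H\ell}\le3R/\sqrt\ell\le R-16H.
$$
The sum has second moment at most $N^C$, so its expected excess over $R-16H$ is at most $N^Ce^{-\ell/2}$. Since $y_\rho\le15H$, Jensen's inequality and Fubini's theorem give
$$
\mathbb EO_1(s_1)\le N^Ce^{-\ell/2}.\tag{8}
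$$

*Step 4: the expected overestimate.* The function $\operatorname{err}_h$ is linear. So $A_1(s_1)=\sum_hX_h$, where
$$
X_h=\operatorname{err}_h(\bar x_h)+Y_h,\qquad \bar x_h=\mathbb E^{\pi^*}[\mathbf 1\{\rho>h\}x_h],\qquad Y_h=\mathbb E^{\pi^*}[\mathbf 1\{\rho=h\}y_h].
$$
The vector $\bar x_h$ does not depend on the draws, and $\|\bar x_h\|\le1$.

Let $\alpha_h$ be the probability that $\rho=h$. By (P4), $\mathbb E_hY_h\ge H\alpha_h$. Since $Y_h\in[-H\alpha_h,15H\alpha_h]$, its conditional mean absolute deviation is at most $16H\alpha_h$. By (P2) and the triangle inequality,
$$
\mathbb E_hX_h\ge-C\varepsilon\big(\mathbb E_h|X_h-\mathbb E_hX_h|+16H\alpha_h\big)+H\alpha_h\ge-\gamma\,\mathbb E_h|X_h-\mathbb E_hX_h|.
$$
The moment condition of Lemma 6 holds by (P1). Therefore $\mathbb E(\Delta+A_1(s_1))_+\ge\Delta/2-e^{-\ell}$.

On $\mathcal C$, inequalities (6) and (7) give
$$
2B(\pi_k)\ge(\Delta+A_1(s_1))_+-O_1(s_1).
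$$
By the Cauchy–Schwarz inequality, the complement of $\mathcal C$ contributes at most $N^Ce^{-\ell/2}$ to $\mathbb E(\Delta+A_1(s_1))_+$. With (8), we get $\Delta\le4\,\mathbb EB(\pi_k)+N^Ce^{-\ell/2}$. The lemma now follows from the second part of (6), because the regret outside $\mathcal C$ is at most $H$. ∎

### A.4 Bootstrap Lemmas

*Proof of Lemma 3.* Fix $h$, a unit vector $u$, and $V\in\mathcal V$. The variables $z_n=(u^\top\phi_n)\eta_n$ are martingale differences bounded by $2R$. Their conditional variances sum to some $\bar q^2\le\sigma^2\|u\|_\Lambda^2$. The centered squares $z_n^2-\mathbb E[z_n^2\mid\text{past}]$ are bounded by $4R^2$, and their conditional variances sum to at most $4R^2\bar q^2$. By (1),
$$
|u^\top S|\le C(\bar q\sqrt t+Rt),\qquad |q(u)^2-\bar q^2|\le C(R\bar q\sqrt t+R^2t).
$$
The second inequality implies $|q(u)-\bar q|\le CR\sqrt t$. We eliminate $\bar q$, apply the net argument, and extend to all $u$ by homogeneity. ∎

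For the rest of the appendix, fix $k$, $h$, and $V\in\mathcal V$, and write $w=w_h^V$. For a replicate $(g,\omega)$, define
$$
D=\sum_{n<k}(\omega_n-1)\phi_n\phi_n^\top,\qquad Z=\sum_{n<k}(\omega_n-1)\phi_n\eta_n,\qquad v(u)^2=\frac{1-p}p\,q(u)^2 .
$$
We call the weights *good* if, for all $u$ and $u'$,
$$
|u^\top Du'|\le C\sqrt{d\ell/p}\,\|u\|\|u'\|_\Lambda,\qquad |u^\top Z|\le C\sqrt{d\ell}\,v(u)+CRd\ell\|u\|/p.\tag{9}
$$

Both bounds are instances of (1). For unit vectors, the first sum has increments at most $1/p$ and total variance at most $\|u'\|_\Lambda^2/p$. Its term $d\ell/p$ is absorbed because $\|u'\|_\Lambda^2\ge\lambda\ge d\ell/p$. The second sum has increments at most $2R/p$ and total variance $v(u)^2$.

In the fresh mode, the net argument shows that the weights are good with $\mathbb P_*$-probability at least $1-2e^{-\ell}$. In the ensemble mode, $\omega_n$ is generated after episode $n$, so both sums are martingales in $k$. There, with probability at least $1-2e^{-\ell}$, the weights of all members are good for all $k$, $h$, and $V\in\mathcal V$.

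For $\|x\|\le1$, write
$$
u=\Lambda^{-1}x,\qquad \tilde u=(\Lambda+D)^{-1}x,\qquad \kappa=\lambda\tau\|u\|,\qquad v=v(u).
$$
Note that $\varepsilon\kappa=\lambda WR\|u\|$. The normal equations give $\theta(V)-w=(\Lambda+D)^{-1}(S+Z-\lambda w+\lambda\tau g)$. Since $u=\tilde u+\Lambda^{-1}D\tilde u$,
$$
\operatorname{err}(x)=u^\top S+u^\top Z+\lambda\tau\,\tilde u^\top g+\mathrm{rem},\qquad \mathrm{rem}=-\tilde u^\top\big(\lambda w+D\Lambda^{-1}(S+Z)\big).\tag{10}
$$

**Lemma 7.** *Under the bounds of Lemma 3, $|u^\top S|\le C\varepsilon(v+\kappa)$. If the weights are also good, then*

1. $\|\tilde u-u\|\le C\sqrt{d\ell/(p\lambda)}\,\|u\|\le\|u\|/3$,
2. $|u^\top(S+Z)|\le C\sigma\sqrt{d\ell/p}\,\|x\|_{\Lambda^{-1}}+C\varepsilon\kappa$,
3. $|\mathrm{rem}|\le C\varepsilon\kappa$,
4. $|\operatorname{err}(x)-\lambda\tau\,\tilde u^\top g|\le\max\{\kappa,H\ell\}/6$.

*Proof.* The bound on $u^\top S$ follows from Lemma 3 and $q(u)\le\sqrt{2p}\,v$.

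By (9), $\|D\Lambda^{-1/2}\|\le C\sqrt{d\ell/p}$. So $\|\Lambda^{-1}D\|\le C\sqrt{d\ell/(p\lambda)}\le C/\sqrt\ell$, and claim 1 follows from $u=\tilde u+\Lambda^{-1}D\tilde u$.

Lemma 3 and (9) give, for every vector $u$,
$$
|u^\top(S+Z)|\le C\sigma\sqrt{d\ell/p}\,\|u\|_\Lambda+CRd\ell\|u\|/p.
$$
This implies claim 2. With $\sigma\le R$ and $\|u\|\le\|u\|_\Lambda/\sqrt\lambda$, it also implies $\|S+Z\|_{\Lambda^{-1}}\le CR\sqrt{d\ell/p}$. Hence $\|D\Lambda^{-1}(S+Z)\|\le CRd\ell/p\le C\lambda R$, which gives claim 3.

Finally, $\|x\|_{\Lambda^{-1}}^2=x^\top u\le\|u\|$. So in both modes,
$$
|u^\top(S+Z)|^2\le C\kappa\cdot\frac{R^2}{\tau}\cdot\frac{d\ell}{p\lambda}\le C\kappa H\le\frac C\ell\max\{\kappa,H\ell\}^2.
$$
Together with claim 3, this gives claim 4. ∎

*Proof of Lemma 4 in the fresh mode.* We show that the bounds of Lemma 3 imply regularity.

**(P1).** We have $\|g\|\le C\sqrt{d\ell}$ with probability at least $1-e^{-\ell}$. If the weights are also good, then (10) and Lemma 7 give $|\operatorname{err}|\le\beta_h$ on the unit ball, and hence everywhere. The moment bound follows from
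$$
\|\theta(V)-w\|\le2KR/p+2WR+\tau\|g\|.\tag{11}
$$

**(P3) and (P4).** Given good weights, $\lambda\tau\tilde u^\top g$ is a centered Gaussian with standard deviation in $[2\kappa/3,4\kappa/3]$.

If $\kappa\le H\ell$, it exceeds $2H\ell^{3/2}$ in absolute value with probability at most $2e^{-\ell}$. Otherwise, claim 4 gives $|\operatorname{err}(x)|\le H\ell^2=L$.

If $\kappa>H\ell$, it is at least $2\kappa/3$ with probability above $0.15$. Then claim 4 gives $\operatorname{err}(x)\ge\kappa/2\ge16H$.

**(P2).** The remainder in (10) depends only on the weights. Since $\|\tilde u\|\le\|x\|/\lambda\le(1+K)\|u\|$, it is always at most $N^C\|u\|$ in absolute value. Thus $\mathbb E_*|\mathrm{rem}|\le C\varepsilon\kappa$. The second and third terms of (10) have mean zero, so
$$
|\mathbb E_*\operatorname{err}(x)|\le C\varepsilon(v+\kappa).
$$
We bound the deviation from below in two ways. Conditioning on the weights gives
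$$
\operatorname{dev}_*(\operatorname{err}(x))\ge\sqrt{2/\pi}\,\lambda\tau\,\mathbb E_*\|\tilde u\|\ge\kappa/2.
$$
Averaging over $g$ first gives
$$
\operatorname{dev}_*(\operatorname{err}(x))\ge\mathbb E_*|u^\top Z|-C\varepsilon\kappa.
$$
The variable $u^\top Z$ has variance $v^2$, and its independent summands are bounded by $a=2R\|u\|/p\le2\varepsilon\kappa$. So its fourth moment is at most $3v^4+a^2v^2$. If $v\ge a$, Hölder's inequality gives $\mathbb E_*|u^\top Z|\ge v/2$. In all cases, $v\le2\,\mathbb E_*|u^\top Z|+a$. Hence $v+\kappa\le C\operatorname{dev}_*(\operatorname{err}(x))$, and (P2) follows. ∎

In the ensemble mode, the data depend on the stored replicates. The next lemma shows that the members nevertheless stay centered and spread out. For member $j$ and any $u\in\mathbb R^d$, let
$$
G_j(u)=u^\top Z_j+\lambda\tau\,u^\top g_j,\qquad \nu(u)^2=v(u)^2+\lambda^2\tau^2\|u\|^2 .
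$$

**Lemma 8.** *With probability at least $1-Ce^{-\ell}$, for all $k$, $h$, $V\in\mathcal V$, and $u\in\mathbb R^d$:*

1. *$\|g_j\|\le C\sqrt{d\ell}$ for all $j$, and $u^\top g_j\ge\|u\|$ for at least $m/8$ members,*
2. $|\mathbb E_*G_j(u)|\le C\varepsilon\,\nu(u)$,
3. $\operatorname{dev}_*(G_j(u))\ge0.3\,\nu(u)$.

*Proof.* Recall that $d\ell/m\le\varepsilon^2$. The norm bound in claim 1 is Gaussian concentration. The half-space $\{g:u^\top g\ge\|u\|\}$ has probability above $0.15$. By the Vapnik–Chervonenkis inequality, the empirical frequencies of all half-spaces are within $C\sqrt{(d\log m+\ell)/m}\le C\varepsilon$ of their probabilities, except with probability $e^{-2\ell}$ for each step. This proves claim 1.

For claim 2, Gaussian concentration gives $\|\frac1m\sum_jg_j\|\le C\varepsilon$. For a unit vector $u$, the average $\frac1m\sum_ju^\top Z_j$ is a martingale when the weights are revealed one at a time. Its increments are at most $2R/(pm)\le2R$, and its total variance is $v(u)^2/m$. By (1) and the net argument, it is at most $C(\varepsilon v(u)+Rd\ell)\le C\varepsilon\nu(u)$ in absolute value.

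For claim 3, fix $h$, $V$, and $u$ with $\lambda\tau\|u\|\le1$. Let
$$
z_n=(u^\top\phi_n)\eta_n,\qquad a_n=\frac{1-p}pz_n^2,\qquad \psi_n=\mathbb E\big[e^{i(\omega_n-1)z_n}\mid z_n\big].
$$
Then $|z_n|\le p$ and $a_n\le p$. Since $|\psi_n|^2=1-4p(1-p)\sin^2(z_n/(2p))$, we have
$$
e^{-a_n}\le|\psi_n|\le e^{-0.45a_n}.
$$
Let $G_{j,k}$ be the value of $G_j(u)$ in episode $k$. Define $F_k=\frac1m\sum_je^{iG_{j,k}}$ and $\Pi_k=\prod_{n<k}\psi_n$. Then
$$
\frac{F_k}{\Pi_k}-F_1=\sum_{n<k}\sum_{j=1}^m\frac{e^{iG_{j,n}}\big(e^{i(\omega_{n,j}-1)z_n}-\psi_n\big)}{m\,\Pi_{n+1}}.
$$
Keep only the terms with $a_1+\dots+a_n\le2$. This condition and $\Pi_{n+1}$ are known before the weights of episode $n$ are generated. So the kept terms are martingale differences, bounded by $C/m$, with total conditional variance at most $C/m$. By (1), applied to the real and imaginary parts, their partial sums are at most $C\varepsilon$ in modulus. Likewise, $F_1$ is within $C\varepsilon$ of $e^{-\lambda^2\tau^2\|u\|^2/2}$.

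Since $v(u)^2=\sum_{n<k}a_n$, we obtain, at every net point and in every episode with $v(u)^2\le2$,
$$
|F_k|\le e^{-0.45\,\nu(u)^2}+C\varepsilon .
$$
Now take any $k$, $V$, and $u$ with $\nu(u)=1$. By the norm bound in claim 1, $F_k$ is $N^C$-Lipschitz in the indices. Passing to the nearest net point therefore gives $|F_k|\le0.7$. For every real $b$,
$$
\mathbb E_*|G_j(u)-b|\ge|1-e^{-ib}F_k|\ge0.3 .
$$
Claim 3 follows by homogeneity in $u$. ∎

*Proof of Lemma 4 in the ensemble mode.* Assume the events of Lemmas 3 and 8, and that all weights are good.

Property (P1) follows from (10), (11), Lemma 7, and $\|g_j\|\le C\sqrt{d\ell}$. If $\kappa\le H\ell$, then claim 4 of Lemma 7 gives $|\operatorname{err}(x)|\le C\sqrt{d\ell}\,H\ell\le L$ for every member. This is (P3).

In this mode, $\sqrt{d\ell/(p\lambda)}=\varepsilon/\sqrt{d\ell}$. So claim 1 of Lemma 7 gives
$$
|\lambda\tau(\tilde u-u)^\top g_j|\le C\varepsilon\kappa .
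$$
If $\kappa>H\ell$, then at least $m/8$ members have $\operatorname{err}(x)\ge\kappa-C\varepsilon\kappa-\kappa/6\ge16H$. This is (P4).

Finally, (10) and Lemma 7 show that $|\operatorname{err}(x)-G_j(u)|\le C\varepsilon\nu(u)$ for every member. By Lemma 8,
$$
|\mathbb E_*\operatorname{err}(x)|\le C\varepsilon\nu(u),\qquad \operatorname{dev}_*(\operatorname{err}(x))\ge(0.3-C\varepsilon)\,\nu(u)\ge\nu(u)/4 .
$$
This proves (P2). ∎
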